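# Network entropy, volume growth and uniform convergence over time for a distributed particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed particle filter is scalable if its error can be driven to zero, uniformly over time, by adding processors of a fixed size. We study which communication networks have this property for the non-proportional allocation scheme of Bolić *et al.* (2005). We consider vertex-transitive networks of bounded degree, likelihoods bounded above and away from zero, and uniformly ergodic signals. Errors are averaged over data drawn from the model, and nothing is assumed about the weights. Two invariants of the network emerge. The first is the asymptotic entropy $h$ of the random walk induced by the particle exchange. If the Shannon capacity of the sensors is below $h$, the filter converges for every signal and every processor size that can implement the exchange. If the capacity is above $h$, every processor size fails on some finite-state signal. The second invariant is volume growth. When the sensors are informative and each processor retains some of its particles, every signal can be handled by some processor size if and only if the network grows faster than every polynomial. In particular, on tori of any given dimension, a single signal defeats every processor size and every local exchange rule, even an adaptive one.

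## 1. Introduction

Resampling is the step of a particle filter (PF) that makes all particles interact, and hence the main obstacle to running it on many processors. Distributed resampling with non-proportional allocation (DRNA) [1] avoids this obstacle. Each of $M$ processing elements (PEs) resamples its own $K$ particles, keeps their total weight, and periodically passes some of them to its neighbors. Since $K$ is limited by the hardware, one would like the error to vanish uniformly over time as $M\to\infty$ with $K$ fixed.

Míguez and Vázquez [2] gave such a result for stable models with bounded likelihoods, following the approach of [3]. Their theorem assumes that the weights of the PEs remain balanced, a hypothesis which they checked by simulation. Heine and Whiteley [4] showed that on a ring the Monte Carlo rate need not hold uniformly over time, and convergence at slower rates is recorded as an open question in [5]. Positive results are available for schemes that control the effective sample size adaptively [6] and for butterfly resampling [5]. Sen [7] obtained the Monte Carlo rate for strongly mixing signals when the second eigenvalue of the connectivity matrix is small compared with the range of the likelihood. These results give sufficient conditions or particular counterexamples. They do not say what a given network can and cannot do.

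This paper addresses that question for vertex-transitive networks, bounded likelihoods and uniformly ergodic signals, with the error averaged over data generated by the model. The answer depends on whether $K$ is chosen before or after the signal.

- **$K$ chosen first.** The network behaves like a communication channel whose capacity is the asymptotic (Avez) entropy $h$ [8] of its exchange walk. The filter converges uniformly whenever the information rate between signal and observations is below $h$ (Theorem 1). If the Shannon capacity of the sensors exceeds $h$, each $K$ fails on some signal, with an error floor that does not depend on $K$ (Theorem 4).
- **$K$ chosen second.** If the network has superpolynomial growth and PEs retain some particles, every signal is handled by all large $K$ (Theorem 2). If growth is not superpolynomial and the sensors are informative, one signal defeats every $K$ and every local exchange rule (Theorem 5). The centralized PF converges for this signal, so the failure is due to the network.

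Several of our tools have well-known origins. We plant the true signal among the particles, as in conditional sequential Monte Carlo [9] and in size-biasing arguments for branching processes and directed polymers [10, 11]. Colliding Markov chains were used for DRNA in [4]. The lower bounds use fractional moments, as in [12, 13], and the example of Theorem 5 is modeled on polymers in heavy-tailed environments [14]. The comparison of a sampling rate with a Shannon capacity is familiar from channel resolvability [15].

Section 2 describes the model, the algorithm and the networks. Section 3 contains the analysis, Section 4 applies it to specific architectures, and Section 5 concludes. Four preliminary lemmas are proved in the Appendix.

## 2. A distributed particle filtering algorithm

### 2.1 State space systems

The *sensors* form a memoryless channel. Given an input $u\in\mathcal U$, the output has density $G(y|u)$ with respect to a probability measure $\lambda$.

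A *signal* is a Markov chain $X_n$ on a standard Borel space $\mathcal X$, with prior $\tau_0$ and kernel $\tau$, together with a measurable map $\varphi:\mathcal X\to\mathcal U$. The observations $Y_n$, $n\ge1$, are conditionally independent given the signal, with likelihood $g(y|x)=G(y|\varphi(x))$.

When $X_0\sim\alpha$, we write $\mathbb P^\alpha$ for the law of the system, $p^\alpha(y_{1:t})$ for the density of $Y_{1:t}$, and $\Psi_t(\alpha)$ for the conditional law of $X_t$ given $Y_{1:t}$. A superscript $x$ stands for $\delta_x$. The optimal filter is $\pi_n=\Psi_n(\tau_0)$, and $(f,\alpha)=\int f\,d\alpha$.

### 2.2 The distributed particle filter

Each PE has $K$ *slots*, so there are $N=MK$ slots in all. The exchange is a permutation $\beta$ of the slots, applied every $n_0$ steps. Put $\beta_n=\beta$ if $n_0$ divides $n$, and let $\beta_n$ be the identity otherwise.

**Algorithm 1** (DRNA [1, 2]).

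1. Draw $x_0^i\sim\tau_0$ independently and set $w_0^i=1/N$.
2. For $n\ge1$:
   - (a) Draw $\bar x_n^i\sim\tau(x_{n-1}^i,\cdot)$ independently and set $\bar w_n^i=w_{n-1}^i\,g(Y_n|\bar x_n^i)$.
   - (b) Let $U_n^m$ be the sum of the $\bar w_n^i$ over PE $m$. Each slot $j$ of that PE independently selects a parent $i$ in the same PE, with probability $\bar w_n^i/U_n^m$.
   - (c) Set $x_n^{\beta_n(j)}=\bar x_n^i$ and $w_n^{\beta_n(j)}=U_n^m/K$.

Define
$$Z_n=\sum_iw_n^i,\qquad \pi_n^N=\frac1{Z_n}\sum_iw_n^i\delta_{x_n^i},\qquad \omega_n=\sum_i\Big(\frac{w_n^i}{Z_n}\Big)^2 .$$
We measure the error by
$$\mathcal E(M,K)=\sup_{n\ge0}\ \sup_{\|f\|_\infty\le1}\mathbb E\big|(f,\pi_n^N)-(f,\pi_n)\big|,$$
where the expectation covers both the observations and the particles. The filter *converges uniformly* if $\mathcal E(M,K)\to0$ as $M\to\infty$. The errors are bounded, so this implies uniform convergence in every $L_p$ with $p<\infty$.

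### 2.3 Entropy and growth of a network

Let $P_M(l,m)$ be the fraction of the particles of PE $l$ that $\beta$ sends to PE $m$. This matrix is doubly stochastic. The *exchange walk* $S_r$ is the Markov chain with matrix $P_M$.

Distinct PEs $l,m$ are *linked* if $P_M(l,m)+P_M(m,l)>0$. Fix a PE $o$. Let $V_M(r)$ be the number of PEs within $r$ links of $o$, and put
$$H_M(r)=-\sum_mP_M^r(o,m)\log P_M^r(o,m).$$

## 3. Analysis

### 3.1 Assumptions, preliminary results and notations

**Assumption 1.** There is $a>1$ such that $1/a\le G(y|u)\le a$ for all $y,u$.

**Assumption 2.** The signal is uniformly ergodic: there are $r_0\ge1$, $\epsilon\in(0,1)$ and a probability measure $\nu$ such that $\tau^{r_0}(x,\cdot)\ge\epsilon\nu$ for all $x$.

**Assumption 3.** The matrices $P_M$ are given for infinitely many $M$, and their entries are multiples of $1/K_*$ for a fixed integer $K_*$. Each $P_M$ is preserved by a group of permutations acting transitively on the PEs. The limits $H(r)=\lim_MH_M(r)$ and $V(r)=\lim_MV_M(r)$ exist for every $r$.

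For given $r$, the quantities $H_M(r)$ and $V_M(r)$ have finitely many possible values. The last requirement therefore holds along a subsequence, and the limits are attained for large $M$. We call $K$ *admissible* if it is a multiple of $K_*$, and we allow any $\beta$ that implements $P_M$.

The function $H$ is subadditive. The *entropy of the network* per time step is
$$h=\frac1{n_0}\lim_{r\to\infty}\frac{H(r)}r=\frac1{n_0}\inf_{r\ge1}\frac{H(r)}r .$$
The network has *superpolynomial growth* if $\log V(r)/\log r\to\infty$.

Let $\mu$ be the invariant law of the signal, and let $\mathsf I$ denote mutual information in nats. The *information rate* of the model and the *capacity* of the sensors are
$$I=\lim_{t\to\infty}\frac1t\,\mathsf I(X_{1:t};Y_{1:t})\ \text{ under }\mathbb P^\mu,\qquad \mathsf C=\sup_{\text{input laws}}\mathsf I(U;Y).$$
We have $I\le\mathsf C$, and the supremum may be restricted to finitely supported input laws [16].

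Below, $B$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the model and $n_0$. Lemmas 1–7 require Assumptions 1 and 2 only.

**Lemma 1.** There is $\theta\in(0,1/4]$ such that, for all priors $\alpha,\eta,\eta'$, all $z>0$ and every $[0,1]$-valued function $F$ of the observations,
$$\mathbb E^\alpha F\le B(\mathbb E^\eta F)^{2\theta},\qquad \mathbb P^\alpha\Big(\sup_t\frac{p^\eta(Y_{1:t})}{p^{\eta'}(Y_{1:t})}>z\Big)\le Bz^{-2\theta}.\tag{1}$$

**Lemma 2.** For all priors $\alpha,\eta$, we have $\mathbb E^\eta\|\Psi_T(\alpha)-\Psi_T(\eta)\|_{TV}\le Be^{-cT}$.

Qualitative stability for ergodic signals is due to van Handel [17]. We need the uniformity in the priors.

**Lemma 3.** Let $\iota_t=\log\big[\prod_{s\le t}g(Y_s|X_s)/p^\alpha(Y_{1:t})\big]$. For each $\delta>0$ there are $B,c$ such that $\mathbb P^\alpha(\iota_t>(I+\delta)t)\le Be^{-ct}$ for all $\alpha$ and $t$.

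**Lemma 4.** For every $M$, $K$ and $\beta$, we have $\mathcal E(M,K)\le B\,(\sup_n\mathbb E\,\omega_n)^c$.

Taking $M=1$ in Lemma 4 shows that the centralized PF converges uniformly for every model considered here.

We shall restart the algorithm from arbitrary states. A *configuration* $\mathbf c$ consists of particles $x^i$, positive weights $w^i$ summing to one, and the current time modulo $n_0$. We relabel that time as $0$ and write $\alpha=\sum_iw^i\delta_{x^i}$.

Under $\mathbb P_{\mathbf c}^\eta$, the algorithm starts from $\mathbf c$ and receives observations with law $\mathbb P^\eta$. Let $\mathcal F_t$ be generated by the observations and the draws of the algorithm up to time $t$. Given $\mathcal F_\sigma$, for a stopping time $\sigma$, the future has a law of the same form, with the current normalized configuration and the prior $\Psi_\sigma(\eta)$. The first inequality in (1) extends to functions of the particles, by conditioning on $Y$. Put
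$$L_t^\eta=Z_t/p^\eta(Y_{1:t}),\qquad L_t=L_t^\alpha .$$

### 3.2 A criterion for balanced weights

The *slot chain* $J$ starts from $J_0\sim w$. At step $t$ it picks a uniform slot $\tilde J_t$ in the PE of $J_{t-1}$, and moves to $J_t=\beta_t(\tilde J_t)$. At exchange times its PE moves as the exchange walk. Let $\kappa_t(i,j)=\mathbb P(J_t=j|J_0=i)$, and let $\kappa_t^*$ be the maximum of this probability over slots and starting times.

We define the *planted law* $\mathbb Q=\mathbb Q_{\mathbf c}$ as follows. Draw $J$, set $X_0=x^{J_0}$, and generate $X$ and $Y$ from the model. Then run Algorithm 1 with two draws forced at each step: $\bar x_t^{J_{t-1}}=X_t$, and the parent of $\tilde J_t$ is $J_{t-1}$. Under $\mathbb Q$, the pair $(X,Y)$ has law $\mathbb P^\alpha$.

With $\mathcal G=\sigma(X,Y,J)$, set
$$v_t=\frac{\mathbb E_{\mathbb Q}[w_t^{J_t}|\mathcal G]}{p^\alpha(Y_{1:t})},\qquad R_{s,t}=\frac{g(Y_{s+1}|X_{s+1})\,p^{X_{s+1}}(Y_{s+2:t})}{p^\alpha(Y_{s+1:t}|Y_{1:s})}\quad(s<t),$$
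and $R_{t,t}=1$.

**Lemma 5.** For every configuration the following hold.

(a) On $\mathcal F_t$ we have $d\mathbb Q/d\mathbb P_{\mathbf c}^\alpha=L_t$. Moreover, $\mathbb Q(J_t=i|\mathcal F_t)=w_t^i/Z_t$.

(b) We can write $v_t=\xi_t\,\kappa_t(J_0,J_t)\,e^{\iota_t}$, where $\xi_t\ge0$ and $\mathbb E_{\mathbb Q}\xi_t\le1$.

(c) We have
$$\mathbb E_{\mathbb Q}[L_t|\mathcal G]\le1+\sum_{s=0}^tv_sR_{s,t},\qquad v_t\le\kappa_t^*+\sum_{s=0}^{t-1}v_s\,\kappa_{t-s}^*R_{s,t}.$$

(d) There is $B_1\ge1$, depending only on the model, such that $\mathbb E_{\mathbb Q}[R_{s,t}^\theta\,|\,X_{0:s},Y_{1:s},J]\le B_1$.

**Proof.** (a) The draws of the algorithm and $J_t$ determine $J_{0:t}$ and $X_{0:t}$. Take as reference measure $\lambda^{\otimes t}$ for the observations, the law of the algorithm given the observations, and counting measure for $J_t$. Let $U_s$ be the total weight in step 2(b) of the PE containing $J_{s-1}$. Then $\mathbb Q$ has density
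$$w^{J_0}\prod_{s=1}^t\frac{g(Y_s|X_s)}K\cdot\frac{U_s}{\bar w_s^{J_{s-1}}}=w^{J_0}\prod_{s=1}^t\frac{w_s^{J_s}}{w_{s-1}^{J_{s-1}}}=w_t^{J_t}.$$
Summing over $J_t$ gives both claims.

(b) Given $\mathcal G$, let $J'$ be an independent slot chain and put $X'_0=x^{J'_0}$. Set $X'_s=X_s$ if $J'_{s-1}=J_{s-1}$, and otherwise draw $X'_s\sim\tau(X'_{s-1},\cdot)$. Let $\mathbb E'$ denote expectation over $(J',X')$. We claim that
$$\mathbb E_{\mathbb Q}[w_t^if(x_t^i)|\mathcal G]=\mathbb E'\Big[1_{\{J'_t=i\}}f(X'_t)\prod_{s\le t}g(Y_s|X'_s)\Big]\tag{2}$$
for bounded $f$ when $i\ne J_t$, and for $f=1$ when $i=J_t$.

This follows by induction. Step 2(a) propagates every slot by $\tau$, except $J_{t-1}$, which receives $X_t$. This matches the definition of $X'_t$. In steps 2(b) and 2(c), an unforced slot coming from PE $m$ receives in expectation the measure $K^{-1}\sum_{i\in m}\bar w_t^i\delta_{\bar x_t^i}$. The forced slot receives the same total mass. This matches the transition of $J'$.

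Now let $\xi_t$ be the right side of (2), with $i=J_t$ and $f=1$, divided by $\kappa_t(J_0,J_t)\prod_sg(Y_s|X_s)$. Integrate over $Y$ given $(X,J)$. The density of $Y$ cancels the product in the denominator. The path $(J',X')$ does not depend on $Y$, so the product in the numerator integrates to one. Hence
$$\mathbb E_{\mathbb Q}[\xi_t|X,J]=\mathbb P'(J'_t=J_t)/\kappa_t(J_0,J_t).$$
Averaging over $J_t$ given $J_0$ gives at most $\sum_j\mathbb P'(J'_t=j)=1$.

(c) Sum (2) over $i$ with $f=1$, and split according to the last $s\le t$ with $J'_s=J_s$. If there is no such time, $X'$ evolves freely and the contribution is at most $p^\alpha(Y_{1:t})$. If $s<t$, then $X'_{s+1}=X_{s+1}$ and $X'$ evolves freely afterwards. The contribution is then at most $v_sR_{s,t}\,p^\alpha(Y_{1:t})$, and this bound also holds for $s=t$. This proves the first inequality.

For the second, take $i=J_t$ and split according to the last meeting strictly before $t$. The requirement $J'_t=J_t$ contributes a factor at most $\kappa_{t-s}^*$, or at most $\kappa_t^*$ if there is no earlier meeting.

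(d) For $s<t$, Assumption 1 gives
$$R_{s,t}\le a^2\,p^{X_{s+1}}(Y_{s+2:t})\big/p^{\Psi_{s+1}(\alpha)}(Y_{s+2:t}).$$
Condition on $J$ and on $(X,Y)$ up to time $s+1$, and integrate the tail bound in (1). ∎

The next lemma transfers estimates from the planted law to the algorithm itself.

**Lemma 6.** Let $T\ge1$, $\Lambda\ge1$ and $\delta\in(0,1]$. Suppose that, for every configuration and every $t\le T$,
$$\mathbb Q\Big(\sum_{s\le t}v_sR_{s,t}>\Lambda\Big)\le\frac18,\qquad\mathbb Q(v_T>\delta)\le\delta .\tag{3}$$
Then $\sup_n\mathbb E\,\omega_n\le B\delta^c+a^{2T}/N$, where $B,c$ depend only on the model and $\Lambda$.

**Proof.** We first show that $L$ stays bounded below with positive probability. Put $\Lambda'=8(1+\Lambda)$. Lemma 5(c) and the conditional Markov inequality give $\mathbb Q(L_t>\Lambda')\le1/4$. By Lemma 5(a), $1/L$ is a $\mathbb Q$-martingale with mean one, so $\mathbb Q(\min_{s\le t}L_s<1/4)\le1/4$. Changing measure,
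$$\mathbb P_{\mathbf c}^\alpha\big(\min_{s\le t}L_s\ge1/4\big)\ge1/(2\Lambda').$$
By (1), the same event has probability at least some $2b>0$ under every $\mathbb P_{\mathbf c}^\eta$. Again by (1), there is $z$ such that $\sup_sp^\eta(Y_{1:s})/p^\alpha(Y_{1:s})\le z$ outside an event of probability $b$. With $b'=\min\{1/(4z),1/2\}$, we obtain
$$\mathbb P_{\mathbf c}^\eta\big(\min_{s\le t}L_s^\eta\ge b'\big)\ge b\qquad\text{for all }\mathbf c,\ \eta,\ t\le T.\tag{4}$$

We now iterate, as in the John–Nirenberg inequality. Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first $s>\sigma_k$ with $L_s<b'L_{\sigma_k}$. Restarting at $\sigma_k$ and applying (4) gives $\mathbb P_{\mathbf c}^\alpha(\sigma_k\le T)\le(1-b)^k$. Since $L_s\ge a^{-2}L_{s-1}$, we have $L_s\ge(b'/a^2)^k$ for $s<\sigma_k$. Therefore
$$\mathbb P_{\mathbf c}^\alpha(L_T<z)\le Bz^c\qquad(0<z\le1).\tag{5}$$

Next, Lemma 5(a) gives $\mathbb E_{\mathbb Q}\omega_T=\mathbb E_{\mathbb Q}[w_T^{J_T}/Z_T]$. Take $z=\delta^{1/3}$. We have $\mathbb Q(L_T<z)\le z$, and
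$$\mathbb Q\big(w_T^{J_T}>z^2p^\alpha(Y_{1:T})\big)\le\mathbb Q(v_T>z^3)+z\le2z .$$
Outside these two events $w_T^{J_T}/Z_T\le z$. Hence $\mathbb E_{\mathbb Q}\omega_T\le4\delta^{1/3}$.

Splitting at $L_T=\delta^{1/6}$ and using (5) gives $\mathbb E_{\mathbf c}^\alpha\omega_T\le B\delta^c$. By (1), a bound of the same form holds under every $\mathbb P_{\mathbf c}^\eta$. For $n\ge T$, apply this bound at time $n-T$ with $\eta=\pi_{n-T}$. For $n<T$, use $\omega_n\le\max_iw_n^i/Z_n\le a^{2n}/N$. ∎

### 3.3 Uniform convergence over time

Lemma 5(b) compares the information in the data with the spreading of the exchange walk. This gives a finite-$M$ bound for arbitrary networks.

**Lemma 7.** Let $h'>I$, $B_0\ge1$ and $k\ge1$. Suppose that, from every starting PE,
$$\mathbb P\big(P_M^r(S_0,S_r)>B_0e^{-h'n_0r}\text{ for some }r\le k\big)\le\tfrac1{16},\qquad\mathbb P\big(P_M^k(S_0,S_k)>e^{-h'n_0k}\big)\le\gamma .\tag{6}$$
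Then
$$\mathcal E(M,K)\le B\big(e^{-ck}+\gamma+a^{2n_0k}/N\big)^c,$$
where $B,c$ depend only on the model, $n_0$, $h'$ and $B_0$.

**Proof.** Put $T=n_0k$ and $\delta=(h'-I)/4$. The first $s\le T$ steps contain $r$ exchanges, with $\lfloor s/n_0\rfloor\le r\le k$, and $\kappa_s(J_0,J_s)\le P_M^r(S_0,S_r)$. Thus, outside an event of probability $1/16$,
$$\kappa_s(J_0,J_s)\le Be^{-h's}\qquad\text{for all }s\le T .$$

Fix $t\le T$. Use Markov's inequality with Lemma 5(b) and (d), Lemma 3, and the bound $\iota_s\le2s\log a$ for small $s$. A union bound gives a constant $B$, independent of $t$, $T$ and $\mathbf c$, such that outside another event of probability $1/16$,
$$\xi_s\le Be^{\delta s},\qquad e^{\iota_s}\le Be^{(I+\delta)s},\qquad R_{s,t}\le Be^{\delta s}\qquad\text{for all }s\le t .$$
Outside both events $v_sR_{s,t}\le Be^{-\delta s}$. The first condition in (3) therefore holds with $\Lambda$ independent of $T$. Similarly,
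$$\mathbb Q(v_T>e^{-2\delta T})\le\mathbb Q(\xi_T>e^{\delta T})+\mathbb Q(\iota_T>(I+\delta)T)+\gamma\le Be^{-cT}+\gamma .$$
Lemmas 6 and 4 complete the proof. ∎

**Theorem 1.** Let Assumptions 1–3 hold. If $I<h$, then Algorithm 1 converges uniformly for every admissible $K$.

**Proof.** It suffices to show that every subsequence of networks has a further subsequence along which $\mathcal E\to0$. Consider the array
$$A_{r,r'}=-\log P_M^{r'-r}(S_r,S_{r'}),\qquad0\le r<r' .$$
It is nonnegative and subadditive. By transitivity it is stationary, and its law does not depend on $S_0$. For the same reason, the entries with $r'\le k$ are independent of those with $r\ge k$.

Each entry takes values in a finite set that does not depend on $M$. Pass to a subsequence along which all finite-dimensional laws converge. The limit array has the same properties, so it is ergodic, and $\mathbb EA_{0,r}=H(r)$.

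Kingman's theorem [18] states that for an integrable, stationary, ergodic subadditive array, $A_{0,r}/r\to\inf_r\mathbb EA_{0,r}/r$ almost surely. Here the limit is $n_0h$.

Fix $h'\in(I,h)$. For some $B_0$, the limit array satisfies $e^{-A_{0,r}}\le B_0e^{-h'n_0r}$ for all $r$ with probability at least $31/32$. Also $\gamma_k=\mathbb P(A_{0,k}<h'n_0k)\to0$. For each fixed $k$, condition (6) then holds for all large $M$ in the subsequence, with $\gamma=\gamma_k+1/k$. Apply Lemma 7, let $M\to\infty$, and then let $k\to\infty$. ∎

When $I\ge h$, a larger $K$ can compensate, provided the network grows fast enough.

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that $P_M(m,m)>0$ for all $M,m$ and that the network has superpolynomial growth. Then there is $K_0$, depending on the model and the network, such that Algorithm 1 converges uniformly for every admissible $K\ge K_0$.

**Proof.** We first bound the entries of $P_M^r$ by the standard Nash inequality argument (compare [19]). For a probability vector $f$ on the PEs, let $\mathcal D(f)$ be the sum of $(f(l)-f(m))^2$ over ordered linked pairs.

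Let $\Gamma$ be the transitive group and $\Gamma_o$ the stabilizer of $o$. If $m$ is within $s$ links of $o$, apply Cauchy–Schwarz along a shortest path and its images under $\Gamma$. An ordered pair is the image of a given link under at most $|\Gamma_o|$ elements, so
$$\sum_{\gamma\in\Gamma}(f(\gamma o)-f(\gamma m))^2\le s^2|\Gamma_o|\,\mathcal D(f).$$
Averaging over $m$ in the ball and expanding the square gives
$$\|f\|_2^2\le1/V_M(s)+s^2\mathcal D(f)/2 .$$
On the other hand, $P_M$ is doubly stochastic with positive diagonal, so
$$\|f\|_2^2-\|fP_M\|_2^2=\tfrac12\sum_{m,l,l'}P_M(l,m)P_M(l',m)(f(l)-f(l'))^2\ge\frac{\mathcal D(f)}{2K_*^2}.$$
Combining these inequalities and iterating yields
$$\max_{l,m}P_M^r(l,m)^2\le1/V_M(s)+e^{-r/(sK_*)^2}.$$
Take $s=\lceil r^{1/3}\rceil$. There is then a sequence $\rho(r)$, decaying faster than every power, such that for each $r$ the entries of $P_M^r$ are at most $\rho(r)$ for all large $M$.

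Fix $T\ge3$. Each step of the slot chain chooses uniformly among $K$ slots. Hence, for large $M$,
$$\kappa_t^*\le K^{-1}\rho(\lfloor(t-1)/n_0\rfloor)\qquad(1\le t\le T).$$
Choose $K_0$ so that $K_0^{-\theta}n_0\sum_{r\ge0}\rho(r)^\theta\le1/(2B_1)$. For $K\ge K_0$ we have $\sum_{t=1}^T(\kappa_t^*)^\theta\le1/(2B_1)$.

Define $m_0=1$ and
$$m_t=(\kappa_t^*)^\theta+B_1\sum_{s<t}m_s(\kappa_{t-s}^*)^\theta .$$
Summing over $t$ gives $\sum_{t\le T}m_t\le3$. By Lemma 5(c), (d) and the inequality $(x+y)^\theta\le x^\theta+y^\theta$, we have $\mathbb E_{\mathbb Q}v_t^\theta\le m_t$ for every configuration. In the same way,
$$\mathbb E_{\mathbb Q}\Big(\sum_{s\le t}v_sR_{s,t}\Big)^\theta\le3B_1\qquad(t\le T).$$
The first condition in (3) thus holds with $\Lambda=(24B_1)^{1/\theta}$. Some $T'\in\{1,\dots,T\}$ has $m_{T'}\le3/T$, and the second condition holds at $T'$ with $\delta=(3/T)^{1/2}$. Apply Lemmas 6 and 4, let $M\to\infty$, and then let $T\to\infty$. ∎

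### 3.4 Convergence rates

A quantitative form of the entropy condition gives a polynomial rate. Transitivity is not needed.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose there are $h'>I$ and $B_0,c_0>0$ such that, for every $M$, every starting PE and every $r\le c_0\log M$,
$$\mathbb P\big(P_M^r(S_0,S_r)>e^{-h'n_0r}\big)\le B_0e^{-c_0r}.$$
Then $\mathcal E(M,K)\le BM^{-\zeta}$, where $B$ and $\zeta>0$ depend only on the model, $n_0$, $h'$, $B_0$ and $c_0$.

**Proof.** Take $k=\lfloor c_1\log M\rfloor$, where $c_1=\min\{c_0,1/(4n_0\log a)\}$. Choose $r_1$ with $\sum_{r\ge r_1}B_0e^{-c_0r}\le1/16$. Then (6) holds with $e^{h'n_0r_1}$ in place of $B_0$ and with $\gamma=B_0e^{-c_0k}$. Since $a^{2n_0k}\le M^{1/2}$, Lemma 7 gives the claim. ∎

### 3.5 Failure of uniform convergence

Both lower bounds use signals whose states carry their future inputs. Let $\varrho$ be a law with finite support $\mathcal U_0\subset\mathcal U$, and put $q=\sum_u\varrho(u)G(\cdot|u)$.

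Call a signal a *delay signal* if:

- its states are strings $x=(x(0),x(1),\dots)$ over $\mathcal U_0$, of length at least two, with $\varphi(x)=x(0)$;
- every transition moves $x(1)$ to position $0$;
- the inputs $\varphi(X_n)$, $n\ge1$, are i.i.d. with law $\varrho$.

The observations are then i.i.d. with density $q$. Put $\hat w_n^i=w_n^i/\prod_{s\le n}q(Y_s)$.

**Lemma 8.** Let Assumption 1 hold and consider a delay signal. Suppose that $\vartheta\in(0,1)$, $T\ge1$ and $\gamma>0$ satisfy
$$\mathbb E\sum_j(\hat w_{(k+1)T}^j)^\vartheta\le e^{-\gamma T}\,\mathbb E\sum_i(\hat w_{kT}^i)^\vartheta\qquad\text{for all }k\ge0.\tag{7}$$
Then $\mathcal E(M,K)\ge\gamma/(\vartheta a^3)$.

**Proof.** Let $\hat Z_n=\sum_i\hat w_n^i$. By (7), $\mathbb E\hat Z_{kT}^\vartheta\le N^{1-\vartheta}e^{-\gamma kT}$. Jensen's inequality gives
$$\liminf_{k\to\infty}\ -\frac1{kT}\mathbb E\log\hat Z_{kT}\ge\gamma/\vartheta .$$

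Put $f_y(x)=G(y|x(1))$ and $\hat q_n(y)=(f_y,\pi_{n-1}^N)$. Then $\hat Z_n/\hat Z_{n-1}=\hat q_n(Y_n)/q(Y_n)$ and $(f_y,\pi_{n-1})=q(y)$. Since $Y_n$ is independent of $\hat q_n$,
$$-\mathbb E\log\frac{\hat Z_n}{\hat Z_{n-1}}=\mathbb E\int q\log\frac q{\hat q_n}\,d\lambda\le\mathbb E\int\frac{(q-\hat q_n)^2}{\hat q_n}\,d\lambda\le a^2\,\mathbb E\int|q-\hat q_n|\,d\lambda\le a^3\mathcal E(M,K).$$
Sum over $n$ and compare the two bounds. ∎

To verify (7), restart at time $kT$. Write $j\leftarrow i$ if slot $j$ descends from the initial slot $i$. Local resampling is unbiased, so induction on $t$ gives
$$\mathbb E[w_t^j1_{\{j\leftarrow i\}}|Y]=w^i\kappa_t(i,j)\,p^{x^i}(Y_{1:t}).\tag{8}$$
The same induction gives, for a nonnegative function $F$ of the states and propagation draws along an ancestral line,
$$\mathbb E\Big[\sum_{j\leftarrow i}w_t^jF(\text{line of }j)\,\Big|\,Y\Big]=w^i\,\mathbb E'\Big[F(X')\prod_{s\le t}g(Y_s|X'_s)\Big],\tag{9}$$
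where $X'$ is an independent copy of the signal started at $x^i$.

**Theorem 4.** Let Assumptions 1 and 3 hold, and suppose $\mathsf C>h$. There is $\delta_0>0$ with the following property. For every admissible $K$ there is a finite-state signal satisfying Assumption 2 such that $\mathcal E(M,K)\ge\delta_0$ for all large $M$.

**Proof.** Choose a finite set of inputs with capacity $\mathsf C_0>h$, and let $\varrho$ be an optimal law on it. The first-order optimality condition on the simplex gives
$$\int G(y|u)\log\frac{G(y|u)}{q(y)}\,\lambda(dy)=\mathsf C_0\qquad\text{for every }u\in\mathcal U_0 .$$
Put $\delta=(\mathsf C_0-h)/5$, and choose $r$ with $H(r)\le(h+\delta)n_0r$. By differentiation at $\vartheta=1$, there is $\vartheta\in(0,1)$ such that, for all large $M$ and all $u\in\mathcal U_0$,
$$\sum_mP_M^r(o,m)^\vartheta\le e^{(1-\vartheta)(h+2\delta)n_0r},\qquad\int G(y|u)^\vartheta q(y)^{1-\vartheta}\lambda(dy)\le e^{-(1-\vartheta)(\mathsf C_0-\delta)} .\tag{10}$$
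One $\vartheta$ serves all large $M$, because the nonzero entries of a row of $P_M^r$ form one of finitely many lists.

Given $K$, let $T$ be a multiple of $n_0r$ with $\log K\le\delta T$. Take $X_n=(u_n,\dots,u_{n+T})$, where the $u_n$ are i.i.d. with law $\varrho$. This is a delay signal, and it satisfies Assumption 2 with $r_0=T+1$. Moreover, $p^x(Y_{1:T})=\prod_{s=1}^TG(Y_s|x(s))$.

Each slot at time $T$ has exactly one ancestor at time $0$. Jensen's inequality and (8) therefore give
$$\mathbb E\sum_j(\hat w_T^j)^\vartheta\le\sum_i(w^i)^\vartheta\Big(\sum_j\kappa_T(i,j)^\vartheta\Big)\,\mathbb E\prod_{s=1}^T\Big(\frac{G(Y_s|x^i(s))}{q(Y_s)}\Big)^\vartheta .$$
By Hölder's inequality within each PE,
$$\sum_j\kappa_T(i,j)^\vartheta\le K^{1-\vartheta}\sum_mP_M^{T/n_0}(o,m)^\vartheta .$$
The last sum is submultiplicative in the number of exchanges. By (10), each $(w^i)^\vartheta$ is thus multiplied by at most
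$$\exp\{(1-\vartheta)T(\delta+h+2\delta-\mathsf C_0+\delta)\}=e^{-(1-\vartheta)\delta T}.$$
Lemma 8 gives the result with $\delta_0=(1-\vartheta)\delta/(\vartheta a^3)$. ∎

A *local exchange rule* replaces each $\beta_n$ by a permutation that moves every particle across at most one link. It may depend on all particles, weights and observations available at time $n$. Identity (9) and Lemma 8 remain valid, since a permutation does not alter the weighted particles.

**Theorem 5.** Let Assumptions 1 and 3 hold, with $\mathsf C>0$. Suppose that $V(r)\le r^d$ for some $d$ and infinitely many $r$. There is a signal satisfying Assumption 2, depending only on $d$ and the sensors, such that
$$\liminf_{M\to\infty}\mathcal E(M,K)>0$$
for every $K\ge1$ and every local exchange rule.

**Proof.** Let $\varrho$ be uniform on two inputs with different output laws. Then
$$\rho:=\max_{u\in\mathcal U_0}\int\sqrt{G(y|u)q(y)}\,\lambda(dy)<1 .$$
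Define $\epsilon\in(0,1)$ by $(1-\epsilon)^{2(d+2)}=\rho$.

The state is an infinite string, initially i.i.d. with law $\varrho$. At each step it is shifted left. Then, with probability $\epsilon$, it is *refreshed*: all symbols except the one at position $0$ are redrawn from $\varrho$. This is a delay signal, and $\tau^2(x,\cdot)\ge\epsilon\varrho^{\otimes\mathbb N}$.

Take a large $r$ with $V(r)\le r^d$, and put
$$\ell=\Big\lceil\frac{(d+2)\log r}{\log(1/\rho)}\Big\rceil,\qquad b=\lfloor r/\ell\rfloor,\qquad T=b\ell .$$
Fix an initial slot $i$, and divide the weights of its descendants by $w^i$. For large $M$, these descendants occupy at most $n_*=Kr^d$ slots at any time up to $T$. Let $W$ be the sum of their weights $\hat w_T^j$. Then
$$\sum_{j\leftarrow i}(\hat w_T^j)^{1/2}\le(n_*W)^{1/2}.\tag{11}$$

Split the window into $b$ segments of length $\ell$. A segment is *quiet* for an ancestral line if that line is not refreshed during it. Let $W_0$ be the part of $W$ carried by lines with no quiet segment. Integrating (9) over the observations gives
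$$\mathbb EW_0=\big(1-(1-\epsilon)^\ell\big)^b\le\exp\{-b(1-\epsilon)^\ell\}.$$

Now consider a segment starting at time $s$, and a descendant $i'$ of $i$ at that time. Let $W_{s,i'}$ be the part of $W$ carried by lines that pass through $i'$ and are quiet during this segment. Their inputs in the segment are all determined by $x_s^{i'}$. By (9), with the later observations integrated out,
$$\mathbb E[W_{s,i'}|\mathcal F_s,Y_{s+1:s+\ell}]\le\hat w_s^{i'}\prod_{t=1}^\ell\frac{G(Y_{s+t}|x_s^{i'}(t))}{q(Y_{s+t})}.$$
Hence $\mathbb E[W_{s,i'}^{1/2}|\mathcal F_s]\le(\hat w_s^{i'})^{1/2}\rho^\ell$. The weights $\hat w_s^{i'}$ of the descendants have total mean one, so
$$\mathbb E\sum_{i'\leftarrow i}(\hat w_s^{i'})^{1/2}\le n_*^{1/2}.$$

Since $W\le W_0+\sum_{s,i'}W_{s,i'}$, the expectation of (11) is at most
$$n_*^{1/2}\exp\{-b(1-\epsilon)^\ell/2\}+b\,n_*\rho^\ell .$$
Our choices give $\rho^\ell\le r^{-d-2}$ and $(1-\epsilon)^\ell\ge(1-\epsilon)r^{-1/2}$. For fixed $K$, both terms therefore tend to zero as $r\to\infty$. Choose $r$ so that their sum is at most $1/2$. Then (7) holds with $\vartheta=1/2$ and $\gamma=(\log2)/T$ for all large $M$, and Lemma 8 applies. ∎

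### 3.6 Discussion

Since $I\le\mathsf C$, Theorems 1, 2, 4 and 5 combine into two dichotomies.

**Corollary 1.** Let Assumptions 1 and 3 hold, and let the signal range over all those satisfying Assumption 2.

(a) If $\mathsf C<h$, every admissible $K$ gives uniform convergence for every signal. If $\mathsf C>h$, no admissible $K$ does so for every signal.

(b) Suppose $\mathsf C>0$ and $P_M(m,m)>0$ for all $M,m$. Every signal has an admissible $K$ that gives uniform convergence if and only if the network has superpolynomial growth.

Part (a) concerns the promise that harder problems can be solved by adding processors without enlarging them. On a network with $h=0$, that promise fails for all informative sensors, however weak. For random walks on groups, $h=0$ is equivalent to the Liouville property [8].

The signals in Theorem 4 have filters that forget their prior exactly after finitely many steps, so they satisfy the stability assumptions of [2]. By Lemma 4, the expected largest normalized weight of a PE does not vanish uniformly over time for them. Thus the balanced-weights hypothesis of [2], averaged over the data, does not follow from the other hypotheses of that paper.

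Some questions are not settled here. The boundary case $\mathsf C=h$ is open, and the exponent in Theorem 3 has not been optimized. Our bounds average over the observations, whereas [2] fixes an observation record. Finally, the signals of Section 3.5 do not satisfy the one-step mixing condition used in [4, 7], so our lower bounds make no claim about that narrower class.

## 4. Examples

### 4.1 State space model

The tracking model of [2] has binary sensors whose detection and false alarm probabilities lie strictly between $0$ and $1$, so Assumption 1 holds. The target moves in a rectangle, and its velocity is reset when it would leave.

From every state, the next velocity lies in a fixed ball with probability bounded below, because large velocities trigger a reset. From such states, the Gaussian noise gives a transition density bounded below on a fixed box. Assumption 2 therefore holds with $r_0=2$, and no separate stability hypothesis is needed.

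### 4.2 Networks

Suppose each PE sends a fraction $\phi\in(0,1)$ of its particles over $D$ outgoing links. The position $S_r$ is determined by the number of moves and the links used. Hence $H(r)\le\log(r+1)+r\phi\log D$. By Theorem 4, convergence for all signals with one $K$ requires
$$\phi\log D\ge n_0\mathsf C .$$
A fixed proportion of all particles must be transmitted, however large $K$ is.

*Rings and tori.* In dimension $d$ we have $V(r)\le(2r+1)^d$, so $h=0$ and Theorem 5 applies to all informative sensors.

*Graphs of large girth.* Take $D$-regular transitive graphs, $D\ge3$, with girth tending to infinity and equal traffic on all links. The limiting walk on the tree has speed $\phi(1-2/D)$ and is uniform on spheres. Therefore
$$h=\phi(1-2/D)\log(D-1)/n_0 .$$

*Wrapped butterflies.* The PEs are pairs $(k,b)$ with $k\in\mathbb Z_n$ and $b\in\{0,1\}^n$. Each is linked forward to the two PEs at level $k+1$ whose strings agree with $b$ outside position $k$.

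If particles travel only forward, split equally between the two links, each move adds one uniform bit. Then $h=\phi\log2/n_0$, which attains the bound above. Chernoff's inequality for the number of moves shows that Theorem 3 applies whenever $I<h$.

If the same links carry symmetric swaps, the walk visits $O(\sqrt r)$ levels on average. Then $H(r)=O(\sqrt r)$ and $h=0$, although growth is still exponential. Every signal can be handled by some $K$, but with informative sensors no $K$ handles them all. The direction of traffic alone changes the answer.

## 5. Conclusions

For bounded likelihoods, uniformly ergodic signals and transitive networks, we have replaced the assumption of balanced weights by conditions on the network. With the processor size fixed in advance, the threshold for handling every signal lies where the capacity of the sensors equals the entropy of the exchange walk. With the processor size adapted to the signal, informative sensors and some particles retained, the exact requirement is superpolynomial growth. The boundary case $\mathsf C=h$, unbounded likelihoods and a corresponding characterization for inhomogeneous networks are natural next problems.

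## Appendix A. Proof of Lemma 1

By Assumption 2, signals started from $\alpha$ and $\eta$ can be coupled to agree from time $kr_0$ onwards with probability at least $1-(1-\epsilon)^k$. On that event, the conditional laws of the observations have density ratio at most $a^{2kr_0}$. Hence
$$\mathbb E^\alpha F\le(1-\epsilon)^k+a^{2kr_0}\mathbb E^\eta F .$$
Take $k=\lfloor\log(1/\mathbb E^\eta F)/(4r_0\log a)\rfloor$, or let $k\to\infty$ if $\mathbb E^\eta F=0$. This proves the first inequality.

Under $\mathbb P^{\eta'}$, the ratio in the second inequality is a martingale with mean one. Its supremum exceeds $z$ with probability at most $1/z$. Now apply the first inequality. ∎

## Appendix B. Proof of Lemma 2

Iterating Assumption 2 gives $\ell$ and a probability measure $\nu'$ with $\tau^\ell(x,\cdot)\ge0.99\,\nu'$ for all $x$. Let $k=\lfloor T/\ell\rfloor$. Split the $\ell$-step transitions accordingly, using marks $e_1,\dots,e_k$. These are i.i.d. Bernoulli$(0.99)$, and $X_{j\ell}\sim\nu'$ given $e_j=1$ and the signal up to time $(j-1)\ell$.

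Given $Y_{1:T}$, the chain $(X_{j\ell},e_j)$ is Markov, with transitions that do not depend on the prior. Put
$$b_j(x)=\mathbb P(e_j=1\,|\,X_{(j-1)\ell}=x,\,Y_{1:T}).$$
The likelihood of a block given its endpoints lies in $[a^{-\ell},a^\ell]$. The posterior transition from $x$ therefore dominates $b_j(x)a^{-2\ell}\nu_j$, where $\nu_j(dz)\propto p^z(Y_{j\ell+1:T})\nu'(dz)$ does not depend on $x$.

Call step $j$ *bad* if $b_j(X_{(j-1)\ell})<1/2$. Let $D$ count the bad steps and $D_0$ the zero marks. At a bad step, the conditional mean of $4^{e_j-1}$ is at most $5/8$. Hence $\mathbb E[(8/5)^D4^{-D_0}]\le1$. Cauchy–Schwarz gives
$$\mathbb E(8/5)^{D/2}\le(\mathbb E4^{D_0})^{1/2}=1.03^{k/2},$$
so $\mathbb P^\alpha(D\ge k/4)\le0.96^k$ for every $\alpha$. Put $F_\alpha=\mathbb P^\alpha(D\ge k/4\,|\,Y_{1:T})$. Lemma 1 gives $\mathbb E^\eta(F_\alpha+F_\eta)\le Be^{-ck}$.

Now couple the posterior chains obtained from $\alpha$ and $\eta$. At each step that is bad for neither, merge them with probability at least $a^{-2\ell}/2$, and keep them together afterwards. Unless one chain has at least $k/4$ bad steps, there are at least $k/2$ such steps. The probability of not merging is thus at most
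$$F_\alpha+F_\eta+(1-a^{-2\ell}/2)^{k/2}.$$
Taking expectations completes the proof. ∎

## Appendix C. Proof of Lemma 3

Let $F=\log\big[\prod_{s\le\ell}g(Y_s|X_s)/p^\mu(Y_{1:\ell})\big]$. Then $|F|\le2\ell\log a$ and $\mathbb E^\mu F=\mathsf I(X_{1:\ell};Y_{1:\ell})$.

Changing the first $k$ pairs $(X_s,Y_s)$ changes $F$ by at most $4k\log a$. The coupling of Appendix A has bounded mean duration, so $\mathbb E^xF\le\mathbb E^\mu F+B$, uniformly in $x$ and $\ell$. Choose $\ell$ so that $\mathbb E^xF\le(I+\delta/4)\ell$ for all $x$.

By the Azuma–Hoeffding inequality, the sum of $F$ over the $\lfloor t/\ell\rfloor$ complete blocks exceeds $(I+\delta/2)t$ with probability at most $Be^{-ct}$. The remainder of $\iota_t$ is at most
$$\ell\log a+\log\big[\tilde p(Y_{1:t})/p^\alpha(Y_{1:t})\big],$$
where $\tilde p$ is the product of the densities $p^\mu$ of the complete blocks. This ratio has mean one under $\mathbb P^\alpha$, so Markov's inequality finishes the proof. ∎

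## Appendix D. Proof of Lemma 4

Let $T\ge1$ and $n\ge T$. Restart at time $n-T$ and condition on the observations. For $\|f\|_\infty\le1$, put $\bar f=f-(f,\Psi_T(\alpha))$. Define $f_T=\bar f$ and
$$f_{t-1}(x)=\int\tau(x,dz)\,g(Y_t|z)f_t(z).$$
Then $\sum_iw_t^if_t(x_t^i)$ is a martingale started at zero. Separating propagation from resampling gives $2T$ increments, each a sum of conditionally independent centered terms.

We have $\|f_t\|_\infty\le2a^{T-t}$. Local averaging does not increase the sum of squared weights, so $\sum_i(w_t^i)^2\le a^{2t}\omega_0$, where $\omega_0$ refers to the restart configuration. Each increment therefore has variance at most $4a^{2T}\omega_0$. Since $Z_T\ge a^{-T}$, Lemma 2 gives
$$\mathbb E\big|(f,\pi_n^N)-(f,\pi_n)\big|\le Be^{-cT}+B^T\big(\sup_s\mathbb E\,\omega_s\big)^{1/2},$$
with $B>1$.

For $n<T$, start at time $0$ and center $f$ at $(f,\pi_n)$. The initial sample contributes one more increment, with variance at most $4a^{2n}/N$, and the same bound holds. Choosing $T$ to be a small multiple of $\log(1/\sup_s\mathbb E\,\omega_s)$, and at least one, proves the lemma. ∎
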